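# Halpern Iteration for Mappings of Type (P): A Geometry-Free Rate and Strong Convergence in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Mappings of type (P) include the metric projections and metric resolvents of a Banach space. They need not be nonexpansive, and their fixed points are usually approximated by hybrid or shrinking projection methods. We show that Halpern's iteration suffices and that it is fast. Let $U$ be a self-mapping of a convex set, of type (P) with exponent $p$, whose fixed point set is at distance $R<\infty$ from the anchor. With weights $a/(n+a-1)$, where $a\ge\max\{1,p-1\}$, the residual is $O(R/n)$ in every real normed space, with a constant independent of the space. For $p=2$ and $a=1$, the exact worst-case bound is $2R/(n+1)$. For $p=2$, no deterministic method can guarantee less than $R/n$ in any infinite-dimensional, smooth, strictly convex and reflexive space. If also $a>p-1$, the domain is closed and the space is reflexive and strictly convex, the iterates converge weakly to the fixed point nearest to the anchor. They converge strongly under the Kadec–Klee property, which is necessary among smooth spaces of this kind. The threshold $p-1$ is sharp: with weights $a/(n+a)$ and $0<a<p-1$, the iterates can tend to infinity in a 2-uniformly convex and 2-uniformly smooth space. We apply the results to split problems between 2-uniformly convex and 2-uniformly smooth spaces.

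**Keywords** Mapping of type (P) · Metric resolvent · Halpern iteration · Inertial method · Oracle complexity · Split common fixed point problem

**Mathematics Subject Classification** 47H05 · 47H10 · 47J25 · 46B20 · 65J15

## 1 Introduction

Let $E$ be a smooth real Banach space, let $1<p<\infty$, and let $J_p:E\to E^*$ be the generalized duality mapping. A mapping $U$ is of *type (P)* if

$$\langle J_p(x-Ux)-J_p(y-Uy),\,Ux-Uy\rangle\ge0 \tag{1.1}$$

for all $x,y$ in its domain. We write $F(U)$ for its fixed point set. Aoyama, Kohsaka and Takahashi [3] introduced this class for $p=2$. It contains the metric projections and the metric resolvents of monotone operators. In a Hilbert space with $p=2$, it is the class of firmly nonexpansive mappings. In other spaces, its members can increase the distance to a fixed point.

These mappings occur naturally in split problems. Given a bounded linear operator $A:E_1\to E_2$, the split common fixed point problem of Censor and Segal [7] is to

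$$\text{find } x\in F(T)\ \text{ with }\ Ax\in F(U). \tag{1.2}$$

When $T$ and $U$ are projections, this is the split feasibility problem of Censor and Elfving [6].

Existing methods compensate for the lack of nonexpansiveness by additional operations. Ohsawa and Takahashi [20] combined metric resolvents with hybrid projections, and Aoyama et al. [2] treated families of mappings of type (P) by projection methods. Aoyama and Kohsaka [1] converted such mappings into strongly relatively nonexpansive ones, using duality mappings in 2-uniformly convex spaces. Kido [15] proved that metric resolvents converge as their parameter tends to infinity, a result that needs resolvents with arbitrarily large parameters. Laude and Patrinos [17] studied the plain iteration of related resolvents in finite dimensions.

In 2021, Taiwo, Jolaoso and Mewomo [23] considered (1.1) with the exponent $p$ in $p$-uniformly convex and uniformly smooth spaces. To speed up the solution of (1.2), they added inertia to a shrinking projection algorithm. They proved strong convergence and gave numerical evidence of acceleration, but no rate. Their estimates (2.8) and (3.16) bound the shortest of the first $n$ steps by $O(n^{-1/p})$, with a constant depending on the modulus of convexity.

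For nonexpansive mappings, acceleration is well understood. Halpern's iteration [12]

$$y_{n+1}=\alpha_{n+1}u+(1-\alpha_{n+1})Uy_n \tag{1.3}$$

converges strongly in Hilbert spaces under standard conditions on the weights [25]. Sabach and Shtern [22] obtained an $O(1/n)$ residual bound, and Contreras and Cominetti [8] studied optimal bounds in normed spaces. Lieder [18] and Kim [16] found sharp Hilbert space bounds, which Park and Ryu [21] proved optimal among deterministic methods. These results require nonexpansiveness and do not cover (1.1).

We ask whether mappings of type (P) admit provable acceleration outside Hilbert spaces, and whether auxiliary projections are needed. Write $R=d(u,F(U))$ and suppose that $F(U)\neq\emptyset$. We prove the following.

1. With suitable weights, (1.3) has residual $O(R/n)$ in **every real normed space**. For $p=2$ and $\alpha_n=1/n$, its exact worst-case residual is $2R/(n+1)$ (Theorem 3.3 and Example 5.1).
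2. For $p=2$, this is optimal within a factor of two among deterministic methods in **each** infinite-dimensional, smooth, strictly convex and reflexive space (Theorem 3.5).
3. With $\alpha_n=p/(n+p-1)$, the iteration has residual $O(R/n)$ and converges weakly to the nearest fixed point in every reflexive and strictly convex space. Among smooth spaces of this kind, convergence is always strong exactly when the Kadec–Klee property holds (Theorems 3.4 and 5.2).
4. The weights $a/(n+a)$ give convergence in these spaces when $a>p-1$. They can give divergence when $0<a<p-1$, even in a renorming of $\ell_2$ (Theorems 3.4 and 5.4). For $p=2$ in a Hilbert space, every $a>0$ works [25].

The key step is to write $Uy_n$ as an average of rescaled residuals. One application of (1.1) and Young's inequality then gives a decreasing energy. Related energies appear in Hilbert space analyses [9, 21]. The averaging viewpoint comes from best response dynamics [14] and contracting-point methods [10].

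Section 2 collects the tools. Section 3 contains the rate, the convergence theorem and the lower bound. Section 4 treats split problems. Section 5 constructs the examples that establish sharpness, and Sect. 6 records what remains open.

## 2 Preliminaries

All spaces are real, $1<p<\infty$ and $1/p+1/q=1$. For a normed space $E$, put

$$J_p(x)=\{x^*\in E^*:\langle x^*,x\rangle=\|x\|^p,\ \|x^*\|_*=\|x\|^{p-1}\},\qquad J=J_2 .$$

The space is smooth when $J_p$ is single-valued. It has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Uniformly convex Banach spaces are reflexive and strictly convex, and have this property.

A space is *2-uniformly convex* if its modulus of convexity is at least $c\varepsilon^2$ for some $c>0$. It is *2-uniformly smooth* if its modulus of smoothness is at most $c'\tau^2$. These properties are dual to each other.

The next definition agrees with (1.1) in smooth spaces and also covers spaces such as $\ell_1$ and $\ell_\infty$.

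**Definition 2.1** Let $C\subset E$ be nonempty and convex. A mapping $U:C\to C$ is of *type (P) with exponent $p$* if there is a selection $g(x)\in J_p(x-Ux)$ such that

$$\langle g(x)-g(y),Ux-Uy\rangle\ge0\qquad(x,y\in C). \tag{2.1}$$

**Lemma 2.2** (See [4, Chapter 2]) *Let $E$ be smooth, strictly convex and reflexive, and let $B:E\to2^{E^*}$ be maximal monotone. For each $y\in E$, there is exactly one $x\in E$ with $J_p(y-x)\in Bx$.*

The mapping $y\mapsto x$ is the *metric resolvent* of $B$. It is of type (P), and its fixed point set is $B^{-1}(0)$.

**Lemma 2.3** (Compare [23, Lemma 3.1]) *Let $C$ be closed and convex, and let $U:C\to C$ be of type (P). Then $F(U)$ is closed and convex. If $\|y_n-Uy_n\|\to0$ and $Uy_n\rightharpoonup w$, then $w\in F(U)$.*

*Proof* We have

$$F(U)=\{z\in C:\langle g(x),Ux-z\rangle\ge0\ \text{ for all }x\in C\}.$$

One inclusion follows from (2.1), and the other by taking $x=z$. This proves the first assertion. For the second, apply (2.1) to $w\in C$ and $y_n$. Since $g(y_n)\to0$ in norm, the limit gives $-\|w-Uw\|^p\ge0$. ∎

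**Lemma 2.4** *Suppose that real sequences satisfy $L_{n+1}\le(1-t_n)L_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $\limsup L_n\le0$.*

*Proof* For each $\varepsilon>0$, we eventually have $L_{n+1}-\varepsilon\le(1-t_n)(L_n-\varepsilon)$. Iterate this inequality. ∎

**Lemma 2.5** (Dvoretzky [11]) *For every $m\in\mathbb N$ and $\delta>0$, an infinite-dimensional Banach space contains an $m$-dimensional subspace with a Euclidean norm $|\cdot|$ satisfying $|w|\le\|w\|\le(1+\delta)|w|$.*

## 3 Main Results

Let $C$ be a nonempty convex subset of a normed space $E$, and let $U:C\to C$ be of type (P) with exponent $p$.

**Algorithm 3.1** Choose an anchor $u\in C$, a point $x_0\in C$ and weights $\alpha_n\in(0,1]$. For $n\ge1$, compute

$$\begin{cases}y_n=\alpha_nu+(1-\alpha_n)x_{n-1},\\ x_n=Uy_n.\end{cases}\tag{3.1}$$

Each step uses one value of $U$ and one convex combination. For $\alpha_n=a/(n+a-1)$, eliminating $u$ gives the inertial form

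$$y_{n+1}=y_n+\frac{n-1}{n+a}(Uy_n-Uy_{n-1})+\frac1{n+a}(Uy_n-y_n)\qquad(n\ge2).$$

Such reformulations are known in Euclidean spaces [24].

Definition 2.1 is invariant under translation, so we take $u=0$ in the proofs. Put

$$s_n=\frac{x_n-y_n}{\alpha_n},\qquad s_n^*=-\frac{g(y_n)}{\alpha_n^{p-1}}\in J_p(s_n),\qquad r_n=\|s_n\|.$$

Then $\|y_n-Uy_n\|=\alpha_nr_n$ and

$$x_n=(1-\alpha_n)x_{n-1}+\alpha_ns_n. \tag{3.2}$$

Define

$$V_n=\frac{r_n^p}{q}-\langle s_n^*,x_n\rangle,\qquad D_n=\frac{r_{n+1}^p}{p}+\frac{r_n^p}{q}-\langle s_n^*,s_{n+1}\rangle,\qquad \kappa_n=(1-\alpha_{n+1})\Big(\frac{\alpha_n}{\alpha_{n+1}}\Big)^{p-1}.$$

Young's inequality gives $D_n\ge0$.

**Lemma 3.2** *For every $n\ge1$,*

$$V_{n+1}\le\kappa_n(V_n-D_n)-(1-\kappa_n)\frac{r_{n+1}^p}{p}. \tag{3.3}$$

*If $F(U)\ne\emptyset$ and $R=d(0,F(U))$, then also*

$$V_n\ge\frac{r_n^p}{q}-Rr_n^{p-1}. \tag{3.4}$$

*Proof* By (3.2),

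$$x_{n+1}-x_n=\alpha_{n+1}(s_{n+1}-x_n),\qquad s_{n+1}-x_{n+1}=(1-\alpha_{n+1})(s_{n+1}-x_n).$$

The first identity and (2.1), applied to $y_{n+1}$ and $y_n$, give

$$\langle\alpha_n^{p-1}s_n^*-\alpha_{n+1}^{p-1}s_{n+1}^*,\ s_{n+1}-x_n\rangle\ge0.$$

Multiplying by $(1-\alpha_{n+1})/\alpha_{n+1}^{p-1}$ and using the second identity, we obtain

$$\langle s_{n+1}^*,s_{n+1}-x_{n+1}\rangle\le\kappa_n\langle s_n^*,s_{n+1}-x_n\rangle.$$

The left side equals $V_{n+1}+r_{n+1}^p/p$. The pairing on the right equals $V_n-D_n+r_{n+1}^p/p$. This proves (3.3).

For $z\in F(U)$, inequality (2.1) gives $\langle s_n^*,x_n\rangle\le\langle s_n^*,z\rangle\le r_n^{p-1}\|z\|$. Taking the infimum over $z$ proves (3.4). ∎

**Theorem 3.3** *Let $E$ be any real normed space. Suppose that $F(U)\ne\emptyset$, and put $R=d(u,F(U))$. If*

$$\alpha_n=\frac{a}{n+a-1},\qquad a\ge\max\{1,p-1\},$$

*then Algorithm 3.1 satisfies*

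$$\|x_n-u\|\le qR,\qquad \|y_n-Uy_n\|\le\frac{qaR}{n+a-1}\qquad(n\ge1). \tag{3.5}$$

*If $p=2$ and $a=1$, then*

$$\|y_n-Uy_n\|\le\frac{2R}{n+1}. \tag{3.6}$$

*Proof* Put $t=1/(n+a)$. Bernoulli's inequality gives

$$1-\alpha_{n+1}=1-at\le(1-t)^a\le(1-t)^{p-1}=(\alpha_{n+1}/\alpha_n)^{p-1}.$$

Thus $0<\kappa_n\le1$. Since $\alpha_1=1$, we have $x_1=s_1$ and $V_1=-r_1^p/p$. By (3.3), $V_n\le0$ for all $n$, so (3.4) yields $r_n\le qR$. As $x_n$ is a convex combination of $s_1,\dots,s_n$, both estimates in (3.5) follow.

Now let $p=2$ and $a=1$. Then $\kappa_k=1$ and $D_k\ge\frac12(r_{k+1}-r_k)^2$. With $r_0=0$, Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\frac{r_n^2}{2}-Rr_n\le V_n\le-\frac12\sum_{k=0}^{n-1}(r_{k+1}-r_k)^2\le-\frac{r_n^2}{2n}.$$

Hence $r_n/n\le2R/(n+1)$. ∎

We turn to convergence of the iterates.

**Theorem 3.4** *Let $E$ be a reflexive Banach space and let $C$ be closed. Suppose that*

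$$\alpha_n\to0,\qquad \lim_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)=\ell<\frac1{p-1}. \tag{3.7}$$

*Then the following hold for Algorithm 3.1.*

1. *If $F(U)=\emptyset$, then $\|x_n\|\to\infty$.*
2. *If $F(U)\ne\emptyset$ and $R=d(u,F(U))$, then $\|x_n-u\|\to R$ and $\|y_n-Uy_n\|/\alpha_n\to R$. Every weak cluster point of $\{x_n\}$ is a fixed point nearest to $u$.*
3. *If $F(U)\ne\emptyset$ and $E$ is strictly convex, then $\{x_n\}$ and $\{y_n\}$ converge weakly to the metric projection $P_{F(U)}u$. If $E$ also has the Kadec–Klee property, they converge strongly.*

*Proof* Condition (3.7) implies $\ell\ge0$ and $1/\alpha_n=O(n)$, so $\sum\alpha_n=\infty$. It also gives $\alpha_n/\alpha_{n+1}=1+(\ell+o(1))\alpha_n$. Consequently,

$$\kappa_n=1-(\gamma+o(1))\alpha_{n+1},\qquad\text{where }\gamma=1-(p-1)\ell\in(0,1]. \tag{3.8}$$

In particular, $0\le\kappa_n\le1$ for large $n$. Then (3.3) gives $V_{n+1}\le\max\{V_n,0\}$, so $\{V_n\}$ is bounded above.

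Since $V_n\ge r_n^p/q-\|x_n\|r_n^{p-1}$, the numbers $r_n$ are bounded along every bounded subsequence of $\{x_n\}$. The residuals $\alpha_nr_n$ tend to zero along such a subsequence. By Lemma 2.3, every weak cluster point of $\{x_n\}$ belongs to $F(U)$. Reflexivity now proves (1).

Suppose that $F(U)\ne\emptyset$. By (3.4), $\{s_n\}$ is bounded. Hence $\{x_n\}$ and $\{V_n\}$ are bounded. Put

$$W_n=V_n+\frac{R^p}{p},\qquad e_n=\frac{\|x_n\|^p-R^p}{p}.$$

All weak cluster points are fixed points, so weak lower semicontinuity of the norm gives

$$\liminf_{n\to\infty}e_n\ge0. \tag{3.9}$$

By (3.4) and Young's inequality,

$$W_n\ge\frac{r_n^p}{q}-Rr_n^{p-1}+\frac{R^p}{p}\ge0. \tag{3.10}$$

Write $\alpha=\alpha_{n+1}$. From (3.3), (3.8) and boundedness,

$$W_{n+1}\le(1-\gamma\alpha)W_n-\gamma\alpha\,\frac{r_{n+1}^p-R^p}{p}+o(\alpha).$$

On the other hand, (3.2) and convexity of $\|\cdot\|^p$ give

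$$e_{n+1}\le(1-\alpha)e_n+\alpha\,\frac{r_{n+1}^p-R^p}{p}.$$

Add $\gamma$ times the second inequality to the first. With $L_n=W_n+\gamma e_n$, this yields

$$L_{n+1}\le(1-\gamma\alpha)L_n+\gamma\alpha\big[-(1-\gamma)e_n+o(1)\big].$$

By (3.9) and Lemma 2.4, $\limsup L_n\le0$. Together with (3.9) and (3.10), this forces $e_n\to0$ and $W_n\to0$.

Thus $\|x_n\|\to R$, and every weak cluster point is a fixed point of least norm. The middle expression in (3.10) vanishes only when $r_n=R$, so $r_n\to R$. This proves (2).

In a strictly convex space, the convex set $F(U)$ has at most one point of least norm. This gives weak convergence of $\{x_n\}$. Since the norms converge to the norm of the limit, the Kadec–Klee property gives strong convergence. Finally, $y_n-x_n\to0$. ∎

Condition (3.7) covers the weights $n^{-\beta}$ with $0<\beta<1$, and the weights $a/(n+b)\in(0,1]$ with $a>p-1$. The choice

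$$\alpha_n=\frac{p}{n+p-1} \tag{3.11}$$

satisfies the hypotheses of both Theorems 3.3 and 3.4.

For the lower bound, a *deterministic method* is any rule that selects $y_k\in E$ from the previous answers $Uy_1,\dots,Uy_{k-1}$. It may use $u$, the horizon and complete knowledge of $E$. In particular, it may use inertia, duality mappings and shrinking projections.

**Theorem 3.5** *Let $E$ be an infinite-dimensional, smooth, strictly convex and reflexive Banach space. Fix $u\in E$, $n\ge1$ and $\varepsilon\in(0,1)$. For every deterministic method, there is a mapping $U:E\to E$ of type (P) with exponent 2, having a fixed point within distance 1 of $u$, such that*

$$\|y_k-Uy_k\|\ge\frac{1-\varepsilon}{n}\qquad(k=1,\dots,n).$$

The proof adapts the Hilbert space construction of [21] and the resisting oracle of [19]. We add a small nonsmooth term so that deviations from Euclidean geometry reveal no information.

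*Proof* Take $u=0$. Choose $\eta>0$ with $(1+3n^2\eta)^{-1}\ge1-\varepsilon$, and then $\delta>0$ with $(1+\delta)^4-1\le\eta^2$. Apply Lemma 2.5 to obtain a $2n$-dimensional subspace $W\subset E^*$ with inner product $(\cdot,\cdot)$.

For $w\in W$, let $\widehat w\in W$ represent the functional $v\mapsto\langle v,J^{-1}w\rangle$. Then $|\widehat w|\le(1+\delta)^2|w|$ and $(\widehat w,w)\ge|w|^2$. Expanding $|\widehat w-w|^2$ gives

$$|\langle v,J^{-1}w\rangle-(v,w)|\le\eta|v||w|\qquad(v,w\in W). \tag{3.12}$$

*Step 1: a family of mappings.* Let $v_1,\dots,v_k\in W$ be orthonormal, where $k\le n$. For $c\in\mathbb R^k$, put

$$w(c)=\sum_ic_iv_i,\qquad \nu(c)=\sum_ii|c_i|,\qquad (Mc)_i=\sum_{l<i}c_l-\sum_{l>i}c_l.$$

Let $\operatorname{Sgn}$ be the subdifferential of the absolute value. Given $y\in E$, consider the system

$$\langle v_i,y-J^{-1}w(c)\rangle+n^{-1/2}\in(Mc)_i+2\eta i\,\nu(c)\operatorname{Sgn}(c_i),\qquad i=1,\dots,k. \tag{3.13}$$

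The matrix $M$ is skew-symmetric. Therefore

$$M+\partial\big(\tfrac12\|w(\cdot)\|_*^2+\eta\nu^2\big)$$

is maximal monotone, strictly monotone and coercive on $\mathbb R^k$. It follows that (3.13) has exactly one solution.

For $k=n$, use this solution to define $Uy=y-J^{-1}w(c)$. Then $J(y-Uy)=w(c)$, and

$$\big(\langle v_i,Uy\rangle+n^{-1/2}\big)_{i\le n}\in\big(M+\partial(\eta\nu^2)\big)(c).$$

The operator on the right is monotone, so $U$ is of type (P).

The functional $w(c)\mapsto-n^{-1/2}\sum c_i$ has norm at most 1. By the Hahn–Banach theorem and reflexivity, it is represented by some $z\in E$ with $\|z\|\le1$. For $y=z$, the solution of (3.13) is $c=0$. Hence $Uz=z$.

*Step 2: the choice of the vectors.* When the method selects $y_k$, choose a Euclidean unit vector $v_k\in W$ that is orthogonal to $v_1,\dots,v_{k-1}$ and annihilates $y_1,\dots,y_k$. This is possible because there are only $2k-1<2n$ conditions. Solve the $k$-dimensional system (3.13) with $y=y_k$, and answer $y_k-J^{-1}w(c)$.

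We check that this answer agrees with the final mapping $U$. Extend $c$ by zeros to $\mathbb R^n$. The first $k$ inclusions are unchanged. For $i\ge k$, we have $\langle v_i,y_k\rangle=0$ and $(Mc)_i+(v_i,w(c))=\sum_lc_l$. By (3.12), the $i$th inclusion therefore has the form

$$n^{-1/2}-\sum_lc_l-\theta_i\in2\eta i\,\nu(c)\operatorname{Sgn}(c_i),\qquad|\theta_i|\le\eta\nu(c). \tag{3.14}$$

It holds for $i=k$, so

$$\Big|n^{-1/2}-\sum_lc_l\Big|\le(2k+1)\eta\nu(c). \tag{3.15}$$

For $i>k$, the left side of (3.14) thus has absolute value at most $(2k+2)\eta\nu(c)\le2i\eta\nu(c)$. Since $\operatorname{Sgn}(0)=[-1,1]$, these inclusions hold too. By uniqueness, the answer was $Uy_k$.

Finally, $\nu(c)\le n^{3/2}|c|$, so (3.15) implies $n^{-1/2}\le\sqrt n\,(1+3n^2\eta)|c|$. Consequently,

$$\|y_k-Uy_k\|=\|w(c)\|_*\ge|c|\ge\frac{1-\varepsilon}{n}.\qquad∎$$

Applying Theorems 3.3 and 3.4 to a resolvent gives an accelerated proximal point method with a fixed parameter.

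**Corollary 3.6** *Let $E$ be smooth, strictly convex and reflexive. Let $B$ be maximal monotone with $B^{-1}(0)\ne\emptyset$, and let $U$ be the metric resolvent of $\lambda B$, where $\lambda>0$. With the weights (3.11),*

$$d(0,Bx_n)\le\frac1\lambda\Big(\frac{pq\,d(u,B^{-1}(0))}{n+p-1}\Big)^{p-1}.$$

*Moreover, $x_n\rightharpoonup P_{B^{-1}(0)}u$, and convergence is strong if $E$ has the Kadec–Klee property.*

## 4 Application

In this section $p=2$. Let $E_1$ be a smooth, 2-uniformly convex Banach space, and let $E_2$ be a strictly convex, 2-uniformly smooth Banach space. By [26], there are $\sigma_1,\sigma_2>0$ such that

$$\begin{aligned}\langle Jx-Jy,x-y\rangle&\ge\sigma_1\|x-y\|^2&&(x,y\in E_1),\\ \langle Jx-Jy,x-y\rangle&\ge\sigma_2\|Jx-Jy\|_*^2&&(x,y\in E_2).\end{aligned}\tag{4.1}$$

For $E_1=L_r$ and $E_2=L_s$ with $1<r\le2\le s<\infty$, one may take $\sigma_1=r-1$ and $\sigma_2=1/(s-1)$. Let $A:E_1\to E_2$ be bounded and linear.

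### 4.1 Split Null Point and Fixed Point Problem

Let $B:E_1\to2^{E_1^*}$ be maximal monotone, and let $U:E_2\to E_2$ be of type (P). Assume that

$$\Gamma=\{x\in E_1:0\in Bx,\ Ax\in F(U)\}\ne\emptyset.$$

This is problem (1.2) with $T$ a resolvent of $B$. It includes the split monotone inclusion problem of [23, Sect. 4].

For $\mu>0$, define $Ky$ as the unique solution $x$ of

$$J(y-x)-\mu A^*J(Ay-UAy)\in Bx. \tag{4.2}$$

It exists by Lemma 2.2. This is a forward–backward step of the kind studied by Bredies [5].

**Theorem 4.1** *Suppose that $\mu\|A\|^2\le2\sigma_1\sigma_2$. Then $S=(I+K)/2$ is of type (P) and $F(S)=\Gamma$. Algorithm 3.1, applied to $S$ with $\alpha_n=2/(n+1)$, converges strongly to $P_\Gamma u$. Moreover,*

$$\|y_n-Sy_n\|\le\frac{4\,d(u,\Gamma)}{n+1},\qquad \|Ay_n-UAy_n\|+d(0,BKy_n)=o(n^{-1/2}).$$

*Proof* Put $v=y-Ky$ and $h=J(Ay-UAy)$. Let $\Delta$ denote the difference between the values at two arguments. By (1.1) and (4.1),

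$$\langle\Delta h,A\Delta y\rangle\ge\sigma_2\|\Delta h\|_*^2.$$

Monotonicity of $B$ now gives

$$\begin{aligned}\langle\Delta(Jv),\Delta(Ky)\rangle&\ge\mu\langle\Delta h,A\Delta y-A\Delta v\rangle\\&\ge-\frac{\mu\|A\|^2}{4\sigma_2}\|\Delta v\|^2\ \ge\ -\frac12\langle\Delta(Jv),\Delta v\rangle.\end{aligned}$$

Since $Sy=Ky+v/2$ and $J(y-Sy)=Jv/2$, the mapping $S$ is of type (P).

Let $z\in\Gamma$ and $\rho=\|Ay-UAy\|$. We have $\langle Jv-\mu A^*h,Ky-z\rangle\ge0$, whereas (1.1) gives

$$\langle A^*h,Ky-z\rangle\ge\rho^2-\rho\|A\|\|v\|.$$

Therefore

$$\rho^2\le\frac2\mu\|v\|\|Ky-z\|+\|A\|^2\|v\|^2,\qquad d(0,BKy)\le\|v\|+\mu\|A\|\rho. \tag{4.3}$$

Taking $v=0$ shows that $F(S)\subset\Gamma$. The reverse inclusion follows from (4.2).

Theorems 3.3 and 3.4 give the first estimate and strong convergence. In particular, $\|y_n-Ky_n\|=O(1/n)$ and $Ky_n\to P_\Gamma u$. Taking $z=P_\Gamma u$ in (4.3) proves the second estimate. ∎

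### 4.2 Split Feasibility Problem

Let $C\subset E_1$ and $Q\subset E_2$ be closed and convex, with $C\cap A^{-1}Q\ne\emptyset$. Let $h_Q$ be the support function of $Q$. On $E_1\times E_2^*$, define $S(\bar x,\bar v)=(x,v)$ by

$$\begin{aligned}x&=\operatorname*{argmin}_{x'\in C}\Big\{\tfrac12\|x'-\bar x\|^2+\tau\langle\bar v,Ax'\rangle\Big\},\\ v&=\operatorname*{argmin}_{v'\in E_2^*}\Big\{\tfrac12\|v'-\bar v\|_*^2+\tau h_Q(v')-\tau\langle v',A(2x-\bar x)\rangle\Big\}.\end{aligned}$$

We interpret this primal–dual step as a resolvent, following the Hilbert space idea of He and Yuan [13].

**Theorem 4.2** *Let $\tau>0$ satisfy $\tau\|A\|<\sqrt{\sigma_1\sigma_2}$. Apply Algorithm 3.1 to $S$ with $\alpha_n=2/(n+1)$, and denote the successive values of $S$ by $(x_n,v_n)$. Then $x_n\in C$, $d(Ax_n,Q)=O(1/n)$, and $\{x_n\}$ converges strongly to a point of $C\cap A^{-1}Q$.*

*Proof* By (4.1), the function

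$$\psi(x,v)=\tfrac12\|x\|^2+\tfrac12\|v\|_*^2-\tau\langle v,Ax\rangle$$

is strongly convex. It is also even and homogeneous of degree two. Thus $\sqrt{2\psi}$ is an equivalent uniformly convex norm, whose duality mapping is

$$\nabla\psi(x,v)=(Jx-\tau A^*v,\ J^{-1}v-\tau Ax).$$

With $N_C$ the normal cone, the optimality conditions defining $S$ read

$$\nabla\psi(\bar x-x,\bar v-v)\in\big(N_C(x)+\tau A^*v\big)\times\big(\tau\partial h_Q(v)-\tau Ax\big). \tag{4.4}$$

The right side is monotone in $(x,v)$. Hence $S$ is of type (P) for the new norm.

Every $(z,0)$ with $z\in C\cap A^{-1}Q$ is a fixed point. Since $\partial h_Q(v)\subset Q$, (4.4) also gives

$$\tau\,d(Ax,Q)\le\|\bar v-v\|_*+\tau\|A\|\|\bar x-x\|.$$

Theorem 3.3 now gives the rate, and Theorem 3.4 gives strong convergence. The limit is feasible because $C$ and $Q$ are closed. ∎

## 5 Examples

The following exact constructions show that the constant in (3.6), the Kadec–Klee hypothesis and the threshold in (3.7) are sharp. The anchor is $u=0$ throughout.

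**Example 5.1** Let $E\ne\{0\}$ be a normed space. Choose a unit vector $e$ and $\phi\in J(e)$. Fix $n$, put $R=(n+1)/2$, and define

$$Uy=y+\chi(R-\phi(y))\,e,\qquad\chi(t)=\max\{-1,\min\{t,1\}\}.$$

Since $\chi$ is nondecreasing and 1-Lipschitz, $U$ is of type (P) with exponent 2 and selection $g(y)=-\chi(R-\phi(y))\phi$. Also $d(0,F(U))=R$. For $\alpha_k=1/k$, induction gives

$$y_k=\frac{k-1}{2}e,\qquad x_k=\frac{k+1}{2}e\qquad(k\le n).$$

Thus equality holds in (3.6) at step $n$.

**Theorem 5.2** *Let $E$ be smooth, strictly convex and reflexive, without the Kadec–Klee property. For every $p>1$, there is a mapping $U:E\to E$ of type (P) with a fixed point for which Algorithm 3.1, with the weights (3.11), does not converge strongly.*

*Proof* Choose unit vectors $w_k\rightharpoonup z$, with $\|z\|=1$ and $\|w_k-z\|\ge\varepsilon>0$. Put $\phi=Jz$ and $\delta=\varepsilon/10\le1/5$. After passing to a subsequence, assume that $\phi(w_k)\ge1-\delta^{k+1}$. Define

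$$v_k=(1-\delta^k)w_k,\qquad C_k=\overline{\operatorname{conv}}\{v_j:j\ge k\},\qquad z_k=P_{C_k}0.$$

Each $C_k$ contains $z$, and $\phi\ge1-\delta^k-\delta^{k+1}>0$ on $C_k$. Thus $0\notin C_k$, and $z$ is the point of least norm in $\bigcap_kC_k$.

Write $z_k=(1-t)v_k+tw$, with $w\in C_{k+1}$ and $t\in[0,1]$. Then

$$1-\delta^k\ge\|z_k\|\ge\phi(z_k)\ge1-(1-t)\delta^k-2\delta^{k+1}.$$

Hence $t\le2\delta$. It follows that $\|z_k-w_k\|\le5\delta$ and $\|z_k-z\|\ge\varepsilon/2$.

We choose numbers $c_k\in(0,1]$ and increasing indices $n_k$ inductively, starting with $c_1=1$. Put

$$f_k=\max_{j\le k}c_j\,d(\cdot,C_j)^2,$$

and run the algorithm with the metric resolvent of $\partial f_k$. By Theorem 3.4, its iterates converge weakly to $z_k$. We can therefore choose $n_k$, larger than the preceding indices, with $\|x_{n_k}-z\|\ge\varepsilon/4$.

Since $0\notin C_k$, we have $V_1<0$. As $0<\kappa_n\le1$, (3.3) gives $V_n<0$, and hence $s_n\ne0$, for all $n$. But $\partial f_k=\{0\}$ on $C_k$. Thus $f_k(x_n)>0$ for all $n$, and we may choose $c_{k+1}$ so that

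$$c_{k+1}d(x_n,C_{k+1})^2\le f_k(x_n)\qquad(n\le n_k).$$

At these points $f_{k+1}=f_k$, while $f_{k+1}\ge f_k$ everywhere. So $\partial f_k(x_n)\subset\partial f_{k+1}(x_n)$, and the first $n_k$ iterates are unchanged.

The function $f=\sup_kf_k$ is convex and continuous, since $0\le f\le\|\cdot-z\|^2$. Its set of minimizers is $\bigcap_kC_k$. By the same subgradient inclusion, the resolvent of $\partial f$ produces all the initial segments chosen above. Its iterates converge weakly to $z$, but $\|x_{n_k}-z\|\ge\varepsilon/4$ for every $k$. ∎

For the last example we need a norm with prescribed values of its duality mapping. Let $\delta_k$ be the coordinate vectors of $\ell_2$, and let $|\cdot|$ be its usual norm.

**Lemma 5.3** *Let $\{e_k\}\subset\ell_2$ be bounded, with $e_k(k)=1$ and $|e_k(i)|\le\theta<1$ for $i\ne k$. There is an equivalent 2-uniformly convex and 2-uniformly smooth norm for which $\|e_k\|=\|\delta_k\|_*=1$, and hence $Je_k=\delta_k$, for every $k$.*

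*Proof* Choose $0<\eta<1-\theta$ and put $f_k=(e_k-\eta\delta_k)/(1-\eta)$. These vectors satisfy the same hypotheses, with $\theta/(1-\eta)$ in place of $\theta$. Define

$$\|x\|_0^2=\sup_k\big(x(k)^2+\varepsilon|x-x(k)f_k|^2\big).$$

For small $\varepsilon>0$, we have $\|f_k\|_0=1$ for every $k$. The quadratic forms in the supremum are uniformly equivalent to $|x|^2$. Thus $\|\cdot\|_0$ is an equivalent norm with strongly convex square, so it is 2-uniformly convex.

Let $B_0$ be its unit ball, and take $(1-\eta)B_0+\eta B_{\ell_2}$ as the new unit ball. It contains each $e_k$, and all coordinates are bounded by 1 on it. This gives the required equalities.

The new dual norm is $(1-\eta)\|\cdot\|_{0,*}+\eta|\cdot|$. It is 2-uniformly smooth because both summands are. For its unit vectors $\xi,\zeta$, equivalence of the norms gives constants $c,c'>0$ with

$$2-\|\xi+\zeta\|_*\ge\eta(|\xi|+|\zeta|-|\xi+\zeta|)\ge c\Big|\frac{\xi}{|\xi|}-\frac{\zeta}{|\zeta|}\Big|^2\ge c'\|\xi-\zeta\|_*^2.$$

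So it is also 2-uniformly convex. Duality completes the proof. ∎

**Theorem 5.4** *Let $p>1$, and let $\alpha_n\in(0,1)$ satisfy*

$$\lim_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)=\ell,\qquad\frac1{p-1}<\ell<\infty.$$

*There are a 2-uniformly convex and 2-uniformly smooth renorming $E$ of $\ell_2$, a mapping $U:E\to E$ of type (P) with exponent $p$ and $F(U)\ne\emptyset$, and a starting point $x_0$ for which Algorithm 3.1 satisfies $\|x_n\|\to\infty$.*

*Proof* We construct the orbit first and then show that it belongs to a metric resolvent.

*Step 1: blocks of indices.* Put $\sigma=(p-1)\ell>1$, and define

$$\Lambda_0=1,\qquad\Lambda_n=\frac{\Lambda_{n-1}}{1-\alpha_n},\qquad\lambda_n=\Lambda_n-\Lambda_{n-1}.$$

Then (3.2) is equivalent to

$$\Lambda_nx_n=\Lambda_{n-1}x_{n-1}+\lambda_ns_n. \tag{5.1}$$

The hypothesis implies that $\alpha_n\sim1/(\ell n)$, that $\Lambda_n\to\infty$, and that

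$$\frac{\log(\alpha_{n-1}/\alpha_n)}{\log(\Lambda_n/\Lambda_{n-1})}\to\ell.$$

Let $h>0$ be small. Constants in the $O$-terms below depend only on $p$ and $\ell$. Choose $N$ so that, for $n>N$, the last quotient is within $h$ of $\ell$ and $\log(\Lambda_n/\Lambda_{n-1})\le h^2$.

Set $n_0=N$, and let $n_k$ be the first index with $\Lambda_{n_k}\ge e^h\Lambda_{n_{k-1}}$. Then

$$\log\frac{\Lambda_{n_k}}{\Lambda_{n_{k-1}}}=h+O(h^2),\qquad\log\frac{\alpha_{n_{k-1}}}{\alpha_{n_k}}=\ell h+O(h^2). \tag{5.2}$$

Partition the positive integers into $I_1=[1,n_1]$ and $I_k=(n_{k-1},n_k]$ for $k\ge2$. Let $k(n)$ be the index of the block containing $n$.

*Step 2: the orbit.* Put $\mu=e^{h^2}$, and define $v_k\in\ell_2$ by

$$v_k(i)=\mu^i\omega(i-k)\quad(i\ge1),\qquad\omega(d)=\begin{cases}1,&d\le0,\\-1/2,&d=1,2,3,\\0,&d\ge4.\end{cases}$$

For small $h$, the vectors $\mu^{-k}v_k$ satisfy Lemma 5.3. Equip $\ell_2$ with the resulting norm. Define

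$$\rho_k=\alpha_{n_k}\exp\Big(-\frac{h\min\{k,4\}}{p-1}\Big),\qquad t_n=\frac{\rho_{k(n)}}{\alpha_n},\qquad s_n=t_nv_{k(n)}.$$

For $n>N$, we have $t_n=1+O(h)$. Set $x_N=0$, and use (5.1) forwards and backwards to define $x_n$ for all $n\ge0$. Put $y_n=(1-\alpha_n)x_{n-1}$. For $n\in I_k$, we have $x_n-y_n=\rho_kv_k$, and so

$$g_n:=J_p(y_n-x_n)=-\rho_k^{p-1}\mu^{k(p-1)}\delta_k.$$

Write $\xi_m(i)=\mu^{-i}x_m(i)$ and $H_k=\rho_k^{p-1}\mu^{kp}$. Then $\langle g_n,x_m\rangle=-H_k\xi_m(k)$ for $n\in I_k$. By (5.2),

$$\frac{H_j}{H_{j+1}}=\begin{cases}1+(\sigma+1)h+O(h^2),&j\le3,\\1+\sigma h+O(h^2),&j\ge4.\end{cases}\tag{5.3}$$

In particular, $\{H_k\}$ is decreasing for small $h$.

Let $m\in I_j$ with $m>N$. By (5.1),

$$\xi_m(i)=\sum_{N<l\le m}\frac{\lambda_lt_l}{\Lambda_m}\,\omega(i-k(l)).$$

For $i\ge j$, only the blocks $j-3,\dots,j$ can contribute. The total weight $\sum\lambda_lt_l/\Lambda_m$ of each completed block among these is $h+O(h^2)$. The weight of the current block is at most $h+O(h^2)$. Therefore $\xi_m(j)=O(h)$ and, for $k>j$,

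$$\xi_m(j)\le h-\frac h2\min\{j-1,3\}+O(h^2),\qquad\xi_m(k)\ge-\frac h2\min\{j,3\}-O(h^2). \tag{5.4}$$

*Step 3: monotonicity.* We claim that $\langle g_n-g_m,x_n-x_m\rangle\ge0$ for all $m,n\ge1$. Within one block, $g_n=g_m$. So let $m\in I_j$ and $n\in I_k$, with $j<k$.

Let $\bar t>0$ be the mean of $t_l$ over $m<l\le n$, with weights $\lambda_l$. On this range, $\omega(j-k(l))=1$ and $\omega(k-k(l))\le1$. Hence (5.1) gives

$$\langle g_n-g_m,x_n-x_m\rangle\ge\Big(1-\frac{\Lambda_m}{\Lambda_n}\Big)\Big[H_j\big(\bar t-\xi_m(j)\big)-H_k\big(\bar t-\xi_m(k)\big)\Big]. \tag{5.5}$$

If $m\le N$, then $j=1$, and the backward recursion gives $\xi_m(1)\le0\le\xi_m(k)$. The bracket in (5.5) is then nonnegative.

If $m>N$, then $\bar t-\xi_m(j)=1+O(h)$. By (5.4),

$$\frac{\bar t-\xi_m(k)}{\bar t-\xi_m(j)}\le\begin{cases}1+\tfrac32h+O(h^2),&j\le3,\\1+h+O(h^2),&j\ge4.\end{cases}$$

Since $\sigma>1$, (5.3) shows that this quotient is at most $H_j/H_{j+1}\le H_j/H_k$ for sufficiently small $h$, uniformly in the indices. This proves the claim.

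*Step 4: the mapping.* Fix $h$ small enough for the preceding steps and so that (5.4) gives

$$\xi_m(j)\le-h/4\qquad(m\in I_j,\ j\ge4). \tag{5.6}$$

Define $z\in\ell_2$ by $z(j)=\max_{m\in I_j}x_m(j)$ for $j\le3$, and $z(j)=0$ for $j\ge4$. Then $\langle g_m,x_m-z\rangle\ge0$ for every $m\ge1$. Thus

$$\{(x_n,g_n):n\ge1\}\cup\{(z,0)\}$$

is a monotone set. Extend it to a maximal monotone operator, and let $U$ be the metric resolvent of that operator. By Lemma 2.2, $Uy_n=x_n$ and $Uz=z$. Finally, (5.6) gives

$$\|x_m\|\ge|x_m(k(m))|\ge\frac h4\,\mu^{k(m)}\to\infty.\qquad∎$$

## 6 Conclusion

For a mapping of type (P) with a fixed point, Halpern's iteration achieves an $O(1/n)$ residual without any geometric assumption on the space. For $p=2$, it is optimal within a factor of two among deterministic methods in every infinite-dimensional, smooth, strictly convex and reflexive space. With the weights (3.11), it also converges strongly to the nearest fixed point in reflexive, strictly convex spaces with the Kadec–Klee property.

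We have not decided whether the iterates converge at the critical value $\ell=1/(p-1)$, and the lower bound is proved only for $p=2$. The split applications require the conditions (4.1) and a bound on $\|A\|$. They do not cover the general Bregman weak relatively nonexpansive mappings allowed in [23].
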